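\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{xcolor}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newcommand{\R}{\mathbb R}

\title{When Deterring a Lone Liar Is Enough:\\ An Enforcement Foundation for Max-Min Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Audit rates that deter a lone liar may fail when others also lie, because catching one false claim frees resources for another. We ask for which division rules the lone-liar rates suffice to make truthful reporting weakly dominant. Claimants are risk neutral, any claim may be wholly unfounded, audits are perfect and simultaneous, and the sanction is common and fixed. On every compact feasible set with free disposal, a claim-bounded, Pareto efficient rule has this property if and only if it is max-min fair. No symmetry axiom is imposed. On convex sets the property thus singles out the leximin rule, and with one estate it singles out constrained equal awards. On polymatroids, which include problems with several estates, the extra auditing that a rule needs is at least quadratic in its distance from leximin. There leximin also needs at most twice the expected audits of any claim-bounded efficient rule, and the factor two is sharp.
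\end{abstract}

\section{Introduction}

Rules for dividing scarce resources are usually applied to undisputed claims \citep{ONeill1982,Thomson2019}. If claims are private and are checked at random, someone must also decide how often to check them. A simple calculation suggests an answer. A claimant who would collect $x$ on a baseless claim, and would pay $p$ if caught, is deterred by an audit probability of $x/(x+p)$. This calculation treats her as the only liar. If a competing claim is also false and is struck out, she may collect much more than $x$.

\citet{Ertemel2026} identifies this difficulty in a model with one estate and two claim levels common to all claimants. He observes that the lone-liar rates are necessary, but not sufficient, for truthful reporting to be weakly dominant. For the constrained equal awards rule (CEA), which pays everyone the same amount subject to nobody exceeding her claim, he attains these rates by auditing either all high reports or none. He deduces that, in his model, CEA uniquely minimizes audits among efficient, claim-bounded rules that treat equals equally.

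We ask for which rules the necessary rates are also sufficient, once audits are suitably correlated. We call such a rule \emph{lone-liar enforceable}. For it, dominant-strategy implementation costs no more than deterring lies against honest opponents. For other rules the difference can be large: with $n$ claimants, the lone-liar calculation can understate the audits needed by the proportional rule by a factor approaching $n$.

We keep Ertemel's risk-neutral claimants, perfect simultaneous audits, and common fixed sanction. Claims are measured net of any certified component, which is paid first, so each claim may be zero. Otherwise the sets of possible claims are arbitrary and may differ across claimants. In place of a single estate we allow any compact set of feasible awards with free disposal. This covers claimants eligible for different compensation funds, users of a capacitated network, and tasks that need several resources.

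Our main result is that a claim-bounded, Pareto efficient rule is lone-liar enforceable if and only if it is \emph{max-min fair}: no award can be raised without lowering a weakly smaller one. On a convex feasible set exactly one rule qualifies, the leximin rule. Equal treatment, continuity, and monotonicity are not assumed. The common sanction supplies the comparison between claimants, and unequal sanctions select weighted leximin. Our second result concerns polymatroids, where leximin is the egalitarian allocation of \citet{Megiddo1974}, \citet{Fujishige1980}, and \citet{DuttaRay1989}. There the extra auditing that a rule needs at a profile is bounded below by a multiple of its squared distance from leximin. Leximin need not minimize total audits, but it is within a sharp factor of two of every claim-bounded efficient rule.

Classical characterizations of leximin solutions assume symmetry and compare different feasible sets \citep{Imai1983,ThomsonLensberg1989}. Incentive characterizations of egalitarian rules use single-peaked preferences together with symmetry \citep{Sprumont1991,Moulin2017,Chen2026}. Here the feasible set is fixed, and every claimant wants more. \citet{ZumerSegalHaleviSarne2026} allow a continuum of private claims on one estate and select a rule from the Talmud family. They use deterministic filing costs, so a claimant's incentives do not depend on whether other reports are true. Work on costly verification \citep{Townsend1979,BorderSobel1987} has found settings in which ex post incentives cost no more than Bayesian ones \citep{BenPorathDekelLipman2014,ErlansonKleiner2020}. We study the further step from ex post to dominant-strategy incentives. The audit model and the idea of correlating audits are Ertemel's. The idea of insulating small shares from large ones underlies serial cost sharing \citep{MoulinShenker1992}, and \citet{KlijnEtAl2000} characterize the Dutta--Ray solution by removing a best-paid player.

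To see why max-min fairness emerges, suppose that $j$ is to receive more than $i$. Her lone-liar rate is then higher, so under any correlation $j$ is sometimes audited while $i$ is not. At her own lone-liar rate, $i$ is just indifferent about filing a baseless claim. She must therefore gain nothing when $j$'s claim is struck out. Together with efficiency, this forces max-min fairness. Conversely, a max-min fair rule can be enforced by auditing all awards above a random cutoff, because corrections above the cutoff leave every award below it unchanged.

\section{Model}

The claimants are $N=\{1,\ldots,n\}$. Claimant $i$ has a true claim $c_i$ and files a report $r_i$, both in a set $T_i\subseteq\R_+$ that contains $0$. Put $T\equiv\prod_iT_i$. The set $X\subseteq\R_+^n$ of feasible awards is nonempty and compact and satisfies free disposal: $0\le y\le x\in X$ implies $y\in X$. For $r\in\R_+^n$, let
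\[
 X(r)\equiv\{x\in X:x\le r\}.
\]
For a vector $z$ and a set $S\subseteq N$, we obtain $z^S$ by setting the coordinates outside $S$ to zero, and $z^{-S}$ by setting those in $S$ to zero. We abbreviate $z^{-\{j\}}$ to $z^{-j}$.

A \emph{rule} is a map $F:T\to X$. It is \emph{admissible} if it is claim bounded and Pareto efficient, that is, if $F(r)$ is a maximal element of $X(r)$ for every $r\in T$. A single estate $E$ corresponds to $X=\{x\ge0:\sum_ix_i\le E\}$. In \citet{Ertemel2026}, each claim is $L$ or $H$, and $L$ is certified. Once $L$ is paid to everyone, what remains is a single estate $E-nL$ with $T_i=\{0,H-L\}$.\footnote{Paying certified components first is a real restriction. In Ertemel's model with $n=2$, $L=1$, $H=3$, $E=3$, and sanction $1$, the proportional rule pays a low reporter only $3/4$ when the other reports high. Its lone-liar rates are $5/9$ with one high report and $3/7$ with two, and all-or-nothing audits at these rates make truth weakly dominant. The only constraint that is not immediate concerns a low claimant facing a liar, who obtains $8/9$ from the truth and $6/7$ from lying.}

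A vector $x\in X(r)$ is \emph{max-min fair at $r$} \citep{BertsekasGallager1992} if, for all $y\in X(r)$ and $i\in N$,
\begin{equation}\label{eq:fair}
 y_i>x_i\quad\Longrightarrow\quad y_j<x_j\le x_i\ \text{ for some }j\in N.
\end{equation}
A rule is max-min fair if it selects such a vector at every $r\in T$. It is then admissible. Lemma~\ref{lem:exist} recalls that there is at most one such rule, which we denote by $\Lambda$. If $X$ is convex, $\Lambda$ exists and is the \emph{leximin} rule: it maximizes the smallest award, then the second smallest, and so on. With one estate, $\Lambda$ is CEA.

An \emph{audit policy} $\alpha$ specifies, for each $r\in T$, a lottery over sets $A\subseteq\{i:r_i>0\}$. All members of the realized set are audited at once. An audited claimant with $r_i>c_i$ pays a sanction $p>0$, and her report is reduced to $c_i$. All other reports stand, and $F$ is applied to the corrected profile. Sanctions do not enlarge $X$. Each claimant maximizes her expected award minus her expected sanction. We call $F(r)$ the \emph{provisional} awards and write $q_i^\alpha(r)$ for the probability that $i\in A$.

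The policy makes $F$ \emph{dominant-strategy incentive compatible} (DSIC) if reporting $c_i$ is optimal for $i$, for all $i$, $c$, and $r_{-i}$. The auditing that $F$ needs at $r$ is
\[
 A_F(r)\equiv\inf\Bigl\{\sum_{i\in N}q_i^\alpha(r):\alpha\text{ makes $F$ DSIC}\Bigr\},
\]
with $\inf\emptyset=\infty$.

Suppose that $i$ alone lies, so that $c_i<r_i$ and $c_{-i}=r_{-i}$. If she is audited with probability $q$, her expected gain is
\[
 (1-q)\bigl(F_i(r)-F_i(c_i,r_{-i})\bigr)-qp.
\]
This is largest at $c_i=0$, where $F_i(c_i,r_{-i})=0$. The least probability that deters every such lie is therefore the \emph{lone-liar rate}
\[
 \widehat q_i^F(r)\equiv\frac{F_i(r)}{F_i(r)+p}.
\]
Every DSIC policy has $q_i^\alpha(r)\ge\widehat q_i^F(r)$. Hence $A_F(r)\ge\widehat A_F(r)\equiv\sum_i\widehat q_i^F(r)$.

\begin{definition}[Lone-liar enforceability]
An admissible rule $F$ is \emph{lone-liar enforceable} if $A_F(r)=\widehat A_F(r)$ for every $r\in T$.
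\end{definition}

\section{Results}

The first lemma is known \citep[see][]{RadunovicLeBoudec2007}; we include its short proof.

\begin{lemma}[Max-min fair awards]\label{lem:exist}
At most one vector is max-min fair at $r$. If $X$ is convex, one exists, and it is the unique leximin vector in $X(r)$.
\end{lemma}

\begin{proof}
Suppose that $x\ne y$ are both max-min fair at $r$. Among the coordinates where they differ, choose $i$ to minimize $\min\{x_i,y_i\}$, and say $x_i<y_i$. Then \eqref{eq:fair} gives $j$ with $y_j<x_j\le x_i$, contrary to the choice of $i$.

Now let $X$ be convex. A leximin vector $x\in X(r)$ exists by compactness. Suppose that $y$ and $i$ violate \eqref{eq:fair}, and put $z=(1-\varepsilon)x+\varepsilon y\in X(r)$. For small $\varepsilon>0$, we have $z_j\ge x_j$ whenever $x_j\le x_i$, and $z_j>x_i$ whenever $j=i$ or $x_j>x_i$. Let $k=|\{j:x_j\le x_i\}|$. The first $k-1$ order statistics of $z$ are at least those of $x$, and the $k$th is strictly larger. This contradicts the choice of $x$.
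\end{proof}

The next two lemmas assume that $\Lambda$ exists, but do not need convexity.

\begin{lemma}[Insulation]\label{lem:insulation}
Let $r,r'\in T$, $t\ge0$, $x=\Lambda(r)$, and $S=\{j:x_j\le t\}$. If $r'_j=r_j$ for all $j\in S$, then
\[
 \Lambda_j(r')=x_j\quad(j\in S),\qquad \Lambda_j(r')\ge\min\{r'_j,t\}\quad(j\notin S).
\]
\end{lemma}

\begin{proof}
Let $y=\Lambda(r')$. Since $y^S\in X(r)$, fairness of $x$ gives
\begin{equation}\label{eq:swap}
 j\in S\text{ and }y_j>x_j\quad\Longrightarrow\quad y_k<x_k\le x_j\ \text{ for some }k\in S.
\end{equation}
Put $w_j=x_j$ for $j\in S$ and $w_j=\min\{r'_j,t\}$ for $j\notin S$. Then $w\le x$ and $w\le r'$, so $w\in X(r')$.

Suppose that $y_i<w_i$ for some $i$, and choose such an $i$ with $y_i$ smallest. Fairness of $y$ gives $j$ with $w_j<y_j\le y_i<t$. As $y_j\le\min\{r'_j,t\}$, this $j$ lies in $S$, so $x_j<y_j$. By \eqref{eq:swap}, some $k\in S$ has $y_k<w_k\le x_j<y_i$, contrary to the choice of $i$. Thus $y\ge w$. In particular $y\ge x$ on $S$, and \eqref{eq:swap} rules out a strict inequality there.
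\end{proof}

\begin{lemma}[Lowering one report]\label{lem:own}
Let $r,r'\in T$ differ only in that $r'_i<r_i$, and put $x=\Lambda(r)$ and $x'=\Lambda(r')$. Then $x'_i=\min\{r'_i,x_i\}$, and $\{j:x'_j>t\}=\{j:x_j>t\}$ for every $t<x'_i$.
\end{lemma}

\begin{proof}
If $x_i\le r'_i$, then $x\in X(r')\subseteq X(r)$. So $x$ is max-min fair at $r'$, and $x'=x$. If $x_i>r'_i$, apply Lemma~\ref{lem:insulation} at the level $r'_i$. It gives $x'_j=x_j$ when $x_j\le r'_i$, and $x'_j\ge\min\{r'_j,r'_i\}=r'_i$ when $x_j>r'_i$. Claim boundedness then gives $x'_i=r'_i$, and both assertions follow.
\end{proof}

We next measure the cost of a second liar under an arbitrary rule.

\begin{lemma}[Extra audits]\label{lem:extra}
Let $F$ be admissible and $x=F(r)$. Suppose that $x_j>x_i$ and $g\equiv F_i(r^{-j})-x_i>0$. Then every DSIC policy $\alpha$ satisfies
\[
 q_i^\alpha(r)-\widehat q_i^F(r)\ \ge\ \frac{g}{x_i+p+g}\bigl(\widehat q_j^F(r)-\widehat q_i^F(r)\bigr)\ >\ 0.
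\]
\end{lemma}

\begin{proof}
We drop $\alpha$, $F$, and $r$ from the notation. Note that $r_i,r_j>0$. Let $c=r^{-\{i,j\}}$, and let the others report $r_{-i}$. Truth pays $i$ zero. Reporting $r_i$ pays $-p$ if she is audited, $x_i$ if neither she nor $j$ is audited, and $x_i+g$ if $j$ is audited and she is not. The last event has probability at least $q_j-q_i\ge\widehat q_j-q_i$. DSIC therefore implies
\[
 (1-q_i)x_i+(\widehat q_j-q_i)g-q_ip\le0.
\]
Using $x_i=\widehat q_i(x_i+p)$, this becomes $(q_i-\widehat q_i)(x_i+p+g)\ge g(\widehat q_j-\widehat q_i)$. The right side is positive because $x_j>x_i$.
\end{proof}

The \emph{cutoff policy} $\alpha^*$ draws one random number $\tau$, with $\Pr(\tau<s)=s/(s+p)$ for $s\ge0$, and audits everyone whose provisional award exceeds $\tau$. Its marginal probabilities are exactly the lone-liar rates.

\begin{theorem}[Enforcement characterization of max-min fairness]\label{thm:main}
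Let $X$ be compact with free disposal, and let every $T_i$ contain $0$. For an admissible rule $F$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
 \item\label{it:fair} $F$ is max-min fair;
 \item\label{it:lone} $F$ is lone-liar enforceable;
 \item\label{it:exit} nobody gains when a better-paid claimant withdraws: for all $r\in T$ and $i,j\in N$, $F_j(r)>F_i(r)$ implies $F_i(r^{-j})\le F_i(r)$.
\end{enumerate}
When they hold, $\alpha^*$ makes $F$ DSIC. In particular, if $X$ is convex, leximin is the unique admissible rule that is lone-liar enforceable.
\end{theorem}

\begin{proof}
\emph{\ref{it:fair}$\Rightarrow$\ref{it:lone}.} It suffices to show that $\alpha^*$ makes $\Lambda$ DSIC. Fix $i$, $c$, $r_{-i}$, and a report $r_i\ne c_i$. Let
\[
 u=\Lambda_i(c_i,r_{-i}),\qquad v=\Lambda_i(r_i,r_{-i})
\]
be her provisional awards from the truth and from the lie. Use the same cutoff $\tau$ for both reports, and let $U$ and $V$ be the corresponding final awards, before any sanction.

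Only reports with provisional awards above $\tau$ can be corrected. Lemma~\ref{lem:insulation} with $t=\tau$, together with $c_i\ge u$, thus gives
\begin{equation}\label{eq:final}
 V=v\ \text{ if }\tau\ge v,\qquad U=u\ \text{ if }\tau\ge u,\qquad U\ge\tau\ \text{ if }\tau<u.
\end{equation}
If $\tau<\min\{u,v\}$, Lemma~\ref{lem:own} shows that both reports lead to the same audited set, and this set contains $i$.

Let $r_i<c_i$. Then $v\le u$ by Lemma~\ref{lem:own}. If $\tau\ge v$, \eqref{eq:final} gives $V=v\le\min\{u,\tau\}\le U$. If $\tau<v$, the two corrected profiles differ only in $i$'s report, so $V\le U$ by Lemma~\ref{lem:own}. Understatement never pays.

Let $r_i>c_i$. Then $u=\min\{c_i,v\}$ by Lemma~\ref{lem:own}. If $\tau<u$, the two corrected profiles coincide, so $V=U$. If $u\le\tau<v$, then $u=c_i$ and the lie is corrected, so $V\le c_i=U$. In both cases the liar pays $p$. If $\tau\ge v$, she is not audited and $V-U=v-u$. Her expected gain is therefore at most
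\begin{equation}\label{eq:gain}
 \frac{p}{v+p}\,(v-u)-\frac{v}{v+p}\,p=-\frac{pu}{v+p}\le0.
\end{equation}

\emph{\ref{it:lone}$\Rightarrow$\ref{it:exit}.} Suppose that \ref{it:exit} fails for $r$, $i$, and $j$. By Lemma~\ref{lem:extra}, every DSIC policy exceeds $i$'s lone-liar rate by at least a positive amount that does not depend on the policy. It also meets all other lone-liar rates. Hence $A_F(r)>\widehat A_F(r)$.

\emph{\ref{it:exit}$\Rightarrow$\ref{it:fair}.} We induct on the number of positive reports. The case $r=0$ is trivial. Let $x=F(r)$, and suppose that $z\in X(r)$ and $i$ violate \eqref{eq:fair}. With $t=x_i$ and $S=\{k:x_k\le t\}$, this means that $z_i>t$ and $z\ge x$ on $S$. Since $x$ is efficient, $S\ne N$. Choose $j\notin S$. Then $r_j>0$, so $y=F(r^{-j})$ is max-min fair at $r^{-j}$ by induction. Claim boundedness and \ref{it:exit} give
\begin{equation}\label{eq:nogain}
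 y_j=0,\qquad y_k\le x_k\quad(k\in S).
\end{equation}

We claim that $y_k>t$ for every $k\notin S\cup\{j\}$. Otherwise $y_k\le t<x_k$ for some such $k$. Since $x^{-j}\in X(r^{-j})$, fairness of $y$ gives $l$ with $x^{-j}_l<y_l\le t$. As $y_l>0$, we have $l\ne j$. Hence $x_l<y_l\le t$, so $l\in S$, contradicting \eqref{eq:nogain}.

Finally, $z^S\in X(r^{-j})$ and $z^S_i>t\ge y_i$. Fairness of $y$ gives $k$ with $z^S_k<y_k\le t$. Again $k\ne j$, so $k\in S$ by the claim. But then $z_k\ge x_k\ge y_k$, a contradiction.

The assertion for convex $X$ follows from Lemma~\ref{lem:exist}.
\end{proof}

The two directions use different incentive constraints. Every other admissible rule already fails at its lone-liar rates when at most two claimants lie, whereas $\Lambda$ withstands any number of lies of any size. Small exaggerations also need not attract the full sanction. Since $v-u\le v(r_i-c_i)/r_i$, the gain bounded in \eqref{eq:gain} remains nonpositive under the prorated sanction $p(r_i-c_i)/r_i$. The lower bounds use only baseless claims, so Theorem~\ref{thm:main} holds for this sanction too.

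For an example, take two estates of sizes $2$ and $4$, with claimant $1$ drawing on the first, claimant $3$ on the second, and each unit for claimant $2$ using one unit of both. Thus $X=\{x\ge0:x_1+x_2\le2,\ x_2+x_3\le4\}$. Let $r=(4,4,4)$ and $p=1$. Then $\Lambda(r)=(1,1,3)$. The cutoff policy audits everyone with probability $1/2$, claimant $3$ alone with probability $1/4$, and nobody otherwise. Striking out claim $3$ leaves the other awards unchanged. Striking out claim $1$ yields $(0,2,2)$, so an honest claimant can lose when a liar is caught. The proof accommodates such losses because, for cutoffs below both of her provisional awards, a claimant cannot change who is audited.

Without convexity, there may be no lone-liar enforceable rule. Let $T_1=T_2=\{0,1\}$ and $X=\{x\in[0,1]^2:x_1x_2=0\}$, so that only one claimant can be served. Neither efficient vector at $r=(1,1)$ is max-min fair.

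The proportional rule $P$ shows how much the lone-liar calculation can miss. Take one estate $E=n-1$ and reports $r=(K,1,\ldots,1)$. As $K\to\infty$, the small awards vanish and $\widehat A_P(r)\to E/(E+p)$. If claim $1$ is struck out, every other claimant receives $1$. Applying Lemma~\ref{lem:extra} to each of them gives
\[
 \liminf_{K\to\infty}\frac{A_P(r)}{\widehat A_P(r)}\ \ge\ 1+\frac{n-1}{1+p},
\]
which approaches $n$ for small $p$.

Equal treatment in Theorem~\ref{thm:main} comes from the equality of sanctions. If $i$ faces a sanction $p_i$, her lone-liar rate is $F_i(r)/(F_i(r)+p_i)$, and the selected rule changes accordingly.

\begin{corollary}[Unequal sanctions]\label{cor:weights}
Let $X$ be convex, and let claimant $i$ face a fixed sanction $p_i>0$. Exactly one admissible rule is lone-liar enforceable. It selects the vector in $X(r)$ that is leximin in the ratios $x_i/p_i$.
\end{corollary}

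\begin{proof}
Divide $i$'s claims, reports, awards, and payoff by $p_i$. This preserves convexity, free disposal, admissibility, incentives, and lone-liar rates, and it makes every sanction equal to $1$. Apply Theorem~\ref{thm:main}.
\end{proof}

With one estate and $T_i=\{0,D_i\}$, sanctions proportional to $D_i>0$ therefore select the proportional rule. If a unit of award to $i$ uses a share $a_{ik}$ of each resource $k$, sanctions proportional to $1/\max_ka_{ik}$ select leximin in dominant shares, the dominant resource fairness of \citet{GhodsiEtAl2011}.

It remains to compare audit totals across rules. The set $X$ is a \emph{polymatroid} if, for every $a\in\R_+^n$, all maximal elements of $X(a)$ have the same sum. Each of them then maximizes the sum over $X(a)$. Polymatroids are convex \citep{Edmonds1970}, so $\Lambda$ exists. The leading example has several monetary estates, where each claimant can be paid out of any estate for which she is eligible \citep{Megiddo1974}.

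\begin{theorem}[Audit costs on polymatroids]\label{thm:cost}
Let $X$ be a polymatroid, let the sanction $p$ be common, and let $F$ be admissible. For every $r\in T$, with $M=\max_ir_i$,
\begin{enumerate}[label=(\roman*)]
 \item\label{it:stable} $\displaystyle A_F(r)-\widehat A_F(r)\ \ge\ \frac{p}{(M+p)^3}\sum_{i\in N}\bigl(F_i(r)-\Lambda_i(r)\bigr)^2$;
 \item\label{it:two} $A_\Lambda(r)\le2A_F(r)$.
\end{enumerate}
No constant smaller than $2$ makes \ref{it:two} true for all $n$, even for problems with several monetary estates and two possible claims per claimant.
\end{theorem}

\begin{proof}
If no policy makes $F$ DSIC, both inequalities are trivial. Otherwise fix such a policy. Write $q_i$ for its marginals at $r$, $\widehat q_i=\widehat q_i^F(r)$, $x=F(r)$, and $x^*=\Lambda(r)$.

Take $c=0$. Truth pays zero, so DSIC gives $\mathbb E[F_i(r^{-A})]\le pq_i$ for every $i$. The vector $F(r^{-A})$ maximizes the sum over $X(r^{-A})$, which contains $(x^*)^{-A}$. Summing over $i$ yields
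\begin{equation}\label{eq:sum}
 p\sum_iq_i\ \ge\ \sum_i(1-q_i)x_i^*.
\end{equation}

\emph{Part \ref{it:stable}.} For $t\ge0$, let $S=\{i:x_i^*\le t\}$. By \eqref{eq:fair}, $(x^*)^S$ is maximal in $X(r^S)$. That set contains $x^S$, so $\sum_{i\in S}(x_i^*-x_i)\ge0$. Integrating over $t$,
\begin{equation}\label{eq:levels}
 \sum_i\frac{x_i^*-x_i}{x_i^*+p}=\int_0^\infty\sum_{i:\,x_i^*\le t}(x_i^*-x_i)\,\frac{dt}{(t+p)^2}\ \ge\ 0.
\end{equation}
Since $q_i\ge\widehat q_i$, and \eqref{eq:sum} says that $\sum_i(x_i^*+p)q_i\ge\sum_ix_i^*$, we have
\begin{align*}
 (M+p)\sum_i(q_i-\widehat q_i)
 &\ge\sum_i(x_i^*+p)(q_i-\widehat q_i)\ \ge\ p\sum_i\frac{x_i^*-x_i}{x_i+p}\\
 &=p\sum_i\frac{x_i^*-x_i}{x_i^*+p}+p\sum_i\frac{(x_i^*-x_i)^2}{(x_i+p)(x_i^*+p)}.
\end{align*}
Use \eqref{eq:levels} and $x_i,x_i^*\le M$, and take the infimum over policies.

\emph{Part \ref{it:two}.} By \eqref{eq:sum} and Theorem~\ref{thm:main},
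\[
 2\sum_iq_i\ \ge\ \sum_i\Bigl(q_i+(1-q_i)\frac{x_i^*}{p}\Bigr)\ \ge\ \sum_i\min\Bigl\{1,\frac{x_i^*}{p}\Bigr\}\ \ge\ \sum_i\frac{x_i^*}{x_i^*+p}=A_\Lambda(r).
\]

\emph{Sharpness.} Choose units so that $p=1$, and fix an integer $h\ge1$. There are $k=h^2+h+1$ large claimants with claims in $\{0,h^2+h\}$, and $h^3$ small claimants with claims in $\{0,1/h\}$. Each large claimant has a private estate of size $h$. Everyone is eligible for a common estate of size $h^2$. Let $r$ be the profile at which all reports are positive. Paying $h$ to each large claimant and $1/h$ to each small one is max-min fair: the small claims are met, and a large award can rise only at the expense of a small one. Hence
\[
 A_\Lambda(r)=\frac{kh}{h+1}+\frac{h^3}{h+1}=\frac{h(2h^2+h+1)}{h+1}.
\]

Define an admissible rule $G$ as follows. Large claimants with positive reports receive their private estates and share the whole common estate equally. If there are none, the small reports are paid in full. At $r$, audit all large claimants but one, chosen uniformly, and no small claimant. At every other profile, audit all positive reports.

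A claimant with a positive true claim cannot gain by reporting zero. A baseless claim pays $-1$ at every profile other than $r$. At $r$, it pays a small claimant zero, because one large report always stands. It pays a large claimant at most $(h^2+h)/k-(k-1)/k=0$ in expectation. The policy thus makes $G$ DSIC, and $A_G(r)\le h^2+h$. Therefore
\[
 \frac{A_\Lambda(r)}{A_G(r)}\ \ge\ \frac{2h^2+h+1}{(h+1)^2}\ \longrightarrow\ 2\qquad\text{as }h\to\infty.\qedhere
\]
\end{proof}

By part \ref{it:stable}, on a polymatroid a rule needs extra audits at every profile where it departs from leximin. Inequality \eqref{eq:sum} also explains the exact optimality of CEA in the binary model. If $\Lambda(r)$ pays the same amount $\lambda$ to all $m$ claimants with positive reports, then \eqref{eq:sum} gives $A_F(r)\ge m\lambda/(\lambda+p)=A_\Lambda(r)$. For rules that pay certified components first, this recovers Ertemel's audit bound without equal treatment of equals.

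\section{Conclusion}

Lone-liar rates audit larger awards more often. They can withstand a second liar only if resources freed from a larger award never reach a smaller one. For efficient, claim-bounded rules this requirement is equivalent to max-min fairness, and a single random cutoff then makes truthful reporting weakly dominant. The enforceability of CEA at lone-liar rates is thus an instance of a property that characterizes leximin on every convex feasible set in our model. On polymatroids, leximin also needs at most twice the audits of any admissible alternative.

The results rely on risk neutrality, on perfect and simultaneous audits, and on the possibility that any claim is baseless. With imperfect audits, a liar may survive an audit that removes her competitors, and the cutoff argument no longer applies. We leave open which rules need the least extra auditing in that case.

\end{document}
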